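\documentclass[a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amssymb,amsmath}
\usepackage{geometry}
\usepackage{mathrsfs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Jb}{\bar{\mathcal{J}}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Sa}{\mathscr{S}}
\newcommand{\So}{\mathscr{S}^{\circ}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}

\title[The optimal fractional power under stochastic PDE constraints]{Uniqueness, nondegeneracy and law of the optimal fractional power under stochastic PDE constraints}
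\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the problem, posed by Geldhauser and Valdinoci, of choosing path by path the power $s$ of the diffusion operator in a linear equation with additive Wiener noise so as to minimize a penalized tracking cost. We assume that the cost is finite for some $s$ and that the noise excites an eigenmode with eigenvalue different from one. We prove that, almost surely, the optimal power is unique and all critical points of the cost are nondegenerate. The optimal cost is a random variable whose expectation and variance we estimate. A sharp summability condition, satisfied by trace-class noise and by white noise, makes the optimal power an interior point. Under this condition the optimal power has a density given the history up to any time before the final one, and the optimal state is not adapted. This answers the questions left open by Geldhauser and Valdinoci.
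\end{abstract}

\maketitle

\section{Introduction}

In an identification problem one looks for the parameter of a differential equation whose solution comes closest to a given target. For models of anomalous diffusion a natural parameter is the order of the operator. The solution depends on the order nonlinearly, so the cost is in general not convex. It may have several minimizers, and they may be degenerate.

Sprekels and Valdinoci \cite{SV} introduced the optimization of the order for a deterministic evolution equation. They proved existence of minimizers and derived optimality conditions. For the stationary equation, Antil, Ot\'arola and Salgado \cite{AOS} obtained nondegeneracy and local uniqueness when the penalty is strongly convex and the data are small. Geldhauser and Valdinoci \cite{GV} added a Wiener process to the evolution equation and minimized the cost for each realization. Their main result, \cite[Theorem 1.1]{GV}, concerns existence, a necessary condition of first order and a sufficient condition of second order. It requires a trace-class covariance commuting with the diffusion operator, two further summability conditions, and regular initial data. They left open the measurability of the optimal cost, the study of its expectation and variance, and the adaptedness of the optimal state. As far as we know, these questions have not been settled since.

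Our purpose is to show that noise makes the problem well posed. A single noisy mode is enough to make the global minimizer unique and to make the sufficient condition necessary, with no convexity and no smallness. We also find the exact hypotheses on the noise and answer the questions above.

Almost sure uniqueness of minimizers is classical for Gaussian processes, see \cite[Lemma 2.6]{KP}. Our cost is quadratic in the noise, hence not Gaussian. Cox \cite{Cox} gave a uniqueness criterion for such objectives, subject to a genericity condition that has to be checked in each model. We proceed instead by showing that finitely many derivatives of the cost, taken at finitely many points, always have a bounded joint density. After that we use Bulinskaya's lemma and Rice's counting method, both standard \cite{AW}. For earlier work on the position and height of the extremum of a smooth process see \cite{RS}, and for the laws of vectors of Gaussian quadratic forms see \cite{BKNP}. The new ingredients are a pathwise monotonicity in $s$ (Lemma \ref{lem:mono}) and an infinite rank property of the control-to-state map (Lemma \ref{lem:rank}).

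\textbf{Problem statement}.
Let $D\subset\R^d$ be a bounded domain and $D_T:=D\times(0,T)$. Let $\mathcal L$ be a self-adjoint operator in $L^2(D)$ with an orthonormal basis of eigenfunctions $e_j$ and eigenvalues $0<\lambda_1\le\lambda_2\le\dots\to+\infty$. The state $y(s)$ solves
\begin{equation}\label{eq:state}
dy+\mathcal L^s y\,dt=dW\quad\text{in }D_T,\qquad y|_{t=0}=y_0 .
\end{equation}
Here $W$ is a Wiener process, possibly cylindrical, whose covariance $Q$ is any bounded, nonnegative, self-adjoint operator. We put $q_j:=\langle Qe_j,e_j\rangle$. The initial datum $y_0\in L^2(D)$ and the target $g\in L^2(D_T)$ are deterministic.

Fix $L\in(0,+\infty]$. As in \cite{SV,GV}, a \emph{penalty} is a nonnegative function $\Phi\in C^2(0,L)$ that tends to $+\infty$ at both ends of $(0,L)$. Problem (IP) is to minimize over $s\in(0,L)$, for fixed $\omega$, the cost
\begin{equation}\label{eq:cost}
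\J(s)=\J(s,\omega):=\int_0^T\!\!\int_D|y(s)-g|^2\,dx\,dt+\Phi(s),
\end{equation}
which is $+\infty$ if $y(s)\notin L^2(D_T)$. We set
\[
\Sa:=\Big\{s\in(0,L):\ \sum_jq_j\lambda_j^{-s}<+\infty\Big\},\qquad s_*:=\inf\Sa .
\]
If $\Sa$ is not empty, it equals $(s_*,L)$ or $[s_*,L)$, and its interior is $\So=(s_*,L)$.

\textbf{Outline of this work}.
Section \ref{sec:setup} fixes the notation. In Section \ref{sec:sol} we solve the state equation for all $s$ at once. Section \ref{sec:diff} treats the derivatives of the cost and the optimality conditions. Existence and uniqueness are proved in Section \ref{sec:exist}, and the law of the optimum is studied in Section \ref{sec:law}. Two standard lemmas are proved in the appendix.

The following statement summarizes Proposition \ref{prop:finite} and Theorems \ref{th:opt}, \ref{th:unique}, \ref{th:interior}, \ref{th:density} and \ref{th:moments}.

\begin{theorem}\label{th:main}
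Assume that $\Sa\neq\emptyset$ and that $q_j>0$ for some $j$ with $\lambda_j\ne1$.

\noindent\textbf{(i) Existence and uniqueness.} Almost surely, $\J$ is finite exactly on $\Sa$ and has exactly one minimizer $\bar s$. The optimal power $\bar s$, the optimal state $y(\bar s)$ and the optimal cost $\Jb:=\J(\bar s)$ are random variables.

\noindent\textbf{(ii) Optimality conditions.} Almost surely, a point $s\in\So$ is a local minimizer if and only if
\begin{gather}
2\int_0^T\!\!\int_D(y(s)-g)\,\partial_sy(s)\,dx\,dt+\Phi'(s)=0,\label{eq:first}\\
2\int_0^T\!\!\int_D\Big((\partial_sy(s))^2+(y(s)-g)\,\partial_s^2y(s)\Big)\,dx\,dt+\Phi''(s)>0.\label{eq:second}
\end{gather}
Moreover, different solutions of \eqref{eq:first} have different costs.

\noindent\textbf{(iii) Interior optimum.} We have $\PP(\bar s\in\So)=1$ for every penalty if and only if
\begin{equation}\label{eq:I}
s_*=0\qquad\text{or}\qquad\sum_jq_j\lambda_j^{-s_*}|\ln\lambda_j|=+\infty .
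\end{equation}

\noindent\textbf{(iv) Expectation and variance.} The variable $\Jb^{1/2}$ has Gaussian tails, and
\[
\E\Jb\le\min_s\E\J(s)<+\infty,\qquad \Var\Jb\le4T^2\|Q\|\,\E\Jb .
\]

\noindent\textbf{(v) Law and anticipation.} Assume \eqref{eq:I}. For every $t\in[0,T)$, the pair $(\bar s,\Jb)$ has a conditional density given the history $\F_t$. The optimal state is not adapted.
\end{theorem}

Neither hypothesis can be dropped. If $\Sa=\emptyset$, then $\J\equiv+\infty$ almost surely. If $q_j=0$ whenever $\lambda_j\neq1$, and $y_0=0$, then $y(s)$ does not depend on $s$. The minimizers are then those of $\Phi$, which may fill an interval.

For trace-class noise, and so in the setting of \cite{GV}, we have $\Sa=(0,L)$ and \eqref{eq:I} holds. Space-time white noise is also covered (Example \ref{ex:noise}). Remark \ref{rem:compare} compares our statement with that of \cite{GV} in more detail.

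Finally, Theorem \ref{th:hessian} makes \eqref{eq:second} quantitative. If $\Phi\in C^4$, the probability that $\bar s$ lies in a given compact subinterval of $\So$ and $\J''(\bar s)<\varepsilon$ is $O(\varepsilon^{5/2})$. The exponent is optimal. It is the one that Gurarie and Chalker \cite{GC} found, by a physical argument, for the ground state in a smooth random potential.

\section{Notation and setup}\label{sec:setup}

\subsection{The functional analytic setting}

We write $\X:=L^2(D_T)=L^2(0,T;L^2(D))$. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(D)$, $L^2(0,T)$ or $\X$, according to their arguments. A subscript $j$ on $y_0$, $g$ and similar objects denotes the coefficient along $e_j$. Powers of $\mathcal L$ are spectral: $\mathcal L^se_j=\lambda_j^se_j$.

For $a\ge0$ we define an operator on $L^2(0,T)$ by
\[
R_af(t):=\int_0^te^{-a(t-\tau)}f(\tau)\,d\tau .
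\]
Young's inequality gives $\|R_a\|\le\min\{T,1/a\}$. The function $v=R_af$ solves $v'+av=f$ with $v(0)=0$. Consequently
\begin{equation}\label{eq:res}
(1+aR_0)^{-1}=1-aR_a,\qquad R_a=(1-aR_a)R_0,\qquad\partial_aR_a=-R_a^2 .
\end{equation}

\subsection{The probabilistic setting}

Let $(\Omega,\F,\PP)$ be a complete probability space with a normal filtration $(\F_t)$. Let $B_1,B_2,\dots$ be independent adapted Brownian motions whose increments after time $t$ are jointly independent of $\F_t$. For $h\in\X$ put
\[
\xi(h):=\sum_i\int_0^T\langle h(t),e_i\rangle\,dB_i(t).
\]
These variables are centered and jointly Gaussian, with $\E[\xi(h)\xi(h')]=\langle h,h'\rangle$.

The noise is $W=\sum_iB_iQ^{1/2}e_i$, see \cite[Chapter 4]{DZ}. We only use its coefficients
\[
W_j(t):=\xi\big(\one_{(0,t)}Q^{1/2}e_j\big).
\]
Each $W_j$ is a Brownian motion of variance $q_jt$, and we choose it continuous for every $\omega$. The $W_j$ need not be independent.

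\section{Construction of solutions}\label{sec:sol}

We name the two hypotheses of Theorem \ref{th:main}.

\begin{assumption}\label{ass:S}
The set $\Sa$ of admissible controls is not empty.
\end{assumption}

\begin{assumption}\label{ass:N}
There is an index $j_0$ with $q_{j_0}>0$ and $\lambda_{j_0}\ne1$.
\end{assumption}

Note that \eqref{eq:I} holds whenever $\Sa$ is open and not empty.

\begin{example}\label{ex:noise}
Let $\mathcal L$ be minus the Dirichlet Laplacian on a smooth domain, so that $\lambda_j$ is comparable to $j^{2/d}$, and let $L>d/2$. For white noise, $Q=\mathrm{Id}$, we have $\Sa=(d/2,L)$ and \eqref{eq:I} holds. If $q_j=(\ln(j+1))^{-\beta}$ with $\beta>0$, then again $s_*=d/2$. Now $s_*\in\Sa$ exactly when $\beta>1$, and \eqref{eq:I} holds exactly when $\beta\le2$.
\end{example}

The optimal power will depend on $\omega$, so we need solutions that are defined for all $s$ simultaneously.

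\begin{definition}
For every $\omega\in\Omega$ and $s>0$, let $y_j(s)=y_j(s,\cdot)$ be the unique continuous solution of
\begin{equation}\label{eq:mode}
y_j(s,t)=y_{0,j}-\lambda_j^s\int_0^ty_j(s,\tau)\,d\tau+W_j(t),\qquad t\in[0,T].
\end{equation}
We set $y(s):=\sum_jy_j(s)e_j$ whenever the series converges in $\X$, and
\[
F(s):=\sum_j\|y_j(s)-g_j\|^2\in[0,+\infty],\qquad\text{so that}\qquad\J=F+\Phi .
\]
\end{definition}

Fix $s$ and write $a=\lambda_j^s$. Almost surely,
\begin{equation}\label{eq:OU}
y_j(s,t)=m_j(s,t)+\int_0^te^{-a(t-\tau)}\,dW_j(\tau),\qquad m_j(s,t):=y_{0,j}e^{-at}.
\end{equation}
Thus $y(s)$ is the usual mild solution, and $m(s):=\sum_jm_j(s)e_j$ is the solution without noise. It\^o's isometry gives
\begin{align}
\E\|y_j(s)-m_j(s)\|^2&=q_j\int_0^T(T-t)e^{-2at}\,dt,\label{eq:var1}\\
\E\|aR_a(y_j(s)-m_j(s))\|^2&=q_j\int_0^T(T-t)a^2t^2e^{-2at}\,dt.\label{eq:var2}
\end{align}
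As $a\to+\infty$, the two integrals are asymptotic to $T/(2a)$ and $T/(4a)$. It also gives, for deterministic $f\in L^2(0,T)$,
\begin{equation}\label{eq:var3}
\E\|y_j(s)\|^2\le\frac{y_{0,j}^2+Tq_j}{2a},\qquad
\E\langle y_j(s),f\rangle^2\le\Big(\frac{y_{0,j}^2}{2a}+\frac{q_j}{a^2}\Big)\|f\|^2 .
\end{equation}

The next lemma is deterministic. It lets us pass from countably many values of $s$ to all of them.

\begin{lemma}\label{lem:mono}
Let $w\in L^2(0,T)$, and let $u_a=(1-aR_a)w$ be the solution of $u_a+aR_0u_a=w$. For $a>0$,
\begin{equation}\label{eq:mono}
2\|aR_au_a\|^2\le-a\,\partial_a\|u_a\|^2\le2\|u_a\|^2 .
\end{equation}
In particular $\|u_a\|$ is nonincreasing in $a$ and at most $\|w\|$. Moreover, there are universal polynomials $P_k$ such that
\begin{equation}\label{eq:Pk}
(a\partial_a)^ku_a=P_k(aR_a)u_a,\qquad(a\partial_a)^kR_a=P_k(aR_a)R_a .
\end{equation}
\end{lemma}

\begin{proof}
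By \eqref{eq:res}, $\partial_au_a=-v$ with $v:=R_au_a$. Since $u_a=v'+av$ and $v(0)=0$,
\[
-a\,\partial_a\|u_a\|^2=2a\langle u_a,v\rangle=a\,v(T)^2+2\|av\|^2 .
\]
This gives the lower bound in \eqref{eq:mono}. The upper bound follows from $\|av\|\le\|u_a\|$. Finally, $a\partial_a(aR_a)=aR_a-(aR_a)^2$. So \eqref{eq:Pk} holds with $P_0=1$ and $P_{k+1}(x)=(x-x^2)P_k'(x)-xP_k(x)$.
\end{proof}

We apply the lemma with $w=y_{0,j}+W_j$ and $a=\lambda_j^s$, for which $u_a=y_j(s)$ and $\partial_s=(\ln\lambda_j)\,a\partial_a$. For every $\omega$, the map $s\mapsto y_j(s)\in L^2(0,T)$ is smooth, and
\begin{gather}
\|\partial_s^ky_j(s)\|\le C_k|\ln\lambda_j|^k\,\|y_j(s)\|,\label{eq:der}\\
\|y_j(s)\|\le\|y_j(r)\|\qquad\text{if }s\ge r\text{ and }\lambda_j\ge1.\label{eq:dom}
\end{gather}
Only finitely many $\lambda_j$ are smaller than $1$.

\begin{proposition}\label{prop:finite}
Almost surely, $\{s\in(0,L):F(s)<+\infty\}=\Sa$, and $s\mapsto y(s)$ is continuous from $\Sa$ to $\X$.
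\end{proposition}

\begin{proof}
The value $F(s)$ is finite if and only if $\sum_j\|y_j(s)\|^2$ is. For fixed $r\in\Sa$, the latter series has finite expectation at $s=r$, by \eqref{eq:var3}. For fixed $r\notin\Sa$ it diverges almost surely, by \eqref{eq:var1} and Lemma \ref{lem:gauss}.

Outside one null set, these conclusions hold for all $r$ in the countable set $\mathscr R:=(\mathbb Q\cup\{s_*\})\cap(0,L)$. Every $s\notin\Sa$ satisfies $s\le r$ for some $r\in\mathscr R\setminus\Sa$, so $F(s)=+\infty$ by \eqref{eq:dom}. Every $s\in\Sa$ has a neighborhood in $\Sa$ contained in $[r,L)$ for some $r\in\mathscr R\cap\Sa$. On $[r,L)$ the series defining $y$ converges uniformly, again by \eqref{eq:dom}.
\end{proof}

\section{Differentiability of the cost and optimality conditions}\label{sec:diff}

From now on Assumptions \ref{ass:S} and \ref{ass:N} are in force.

\subsection{Pathwise smoothness}

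\begin{proposition}\label{prop:smooth}
Almost surely, $s\mapsto y(s)$ belongs to $C^\infty(\So;\X)$. For every compact interval $I\subset\So$ and every $k$, the variable $\|F\|_{C^k(I)}$ has finite moments of all orders.
\end{proposition}

\begin{proof}
Fix a rational $r\in\So$. Put $Y_j:=y_j(r)$ if $\lambda_j\ge1$, and $Y_j:=y_{0,j}+W_j$ otherwise. By \eqref{eq:der}, \eqref{eq:dom} and Lemma \ref{lem:mono},
\[
\sum_j\sup_{s\ge r}\|\partial_s^ky_j(s)\|^2\le C_k^2M_k,\qquad M_k:=\sum_j|\ln\lambda_j|^{2k}\|Y_j\|^2 .
\]
For $r'\in(s_*,r)$ we have $|\ln\lambda_j|^{2k}\lambda_j^{-r}\le C\lambda_j^{-r'}$, so $\E M_k<+\infty$ by \eqref{eq:var3}. Hence, almost surely, all the differentiated series converge uniformly on $[r,L)$.

A real Gaussian variable $Z$ satisfies $\|Z^2\|_{L^p(\Omega)}\le C_p\E Z^2$. Since $M_k$ is a sum of squares of such variables, Minkowski's inequality gives $\|M_k\|_{L^p(\Omega)}\le C_p\E M_k$. The claim on $F=\|y-g\|^2$ follows from Leibniz's rule.
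\end{proof}

In particular $\J\in C^2(\So)$, and the left-hand sides of \eqref{eq:first} and \eqref{eq:second} are $\J'(s)$ and $\J''(s)$.

\subsection{A property of the derivatives of the cost}

The response of the state to a shift of the noise is described by the operator
\[
K_s:\X\to\X,\qquad(K_sh)_j:=R_{\lambda_j^s}(Q^{1/2}h)_j .
\]
It satisfies $\|K_s\|\le T\|Q\|^{1/2}$. By \eqref{eq:Pk}, $\|\partial_s^kR_{\lambda_j^s}\|\le C_k|\ln\lambda_j|^k\lambda_j^{-s}$. This is bounded in $j$, locally uniformly in $s>0$, so $K_s$ is a smooth function of $s\in(0,+\infty)$.

Given $0<s_1<\dots<s_n$, we consider functionals of the form
\begin{equation}\label{eq:ell}
\ell(f)=\sum_{i=1}^n\sum_{k=0}^{k_i}\theta_{ik}f^{(k)}(s_i),\qquad\theta_{ik}\in\R\text{ not all zero}.
\end{equation}

\begin{lemma}\label{lem:rank}
Let $\ell$ be as in \eqref{eq:ell}, $t_0\in[0,T)$ and $N\ge1$. There are orthonormal $h_1,\dots,h_N\in\X$, vanishing on $(0,t_0)$, such that the matrix $\ell(A)$ is invertible, where
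\[
A(s):=\big(\langle K_sh_\alpha,K_sh_\beta\rangle\big)_{\alpha,\beta=1}^N .
\]
\end{lemma}

\begin{proof}
After discarding vanishing terms we may suppose $\theta_{1k_1}\ne0$.

\emph{Step 1: an integral kernel.} Let $v:=Q^{1/2}e_{j_0}$ and $w:=Q^{1/2}v$, so that $w_{j_0}=q_{j_0}>0$. Put $T_0:=T-t_0$. For $\phi\in L^2(0,T_0)$ define $h_\phi(t):=\phi(T-t)v$ if $t>t_0$, and $h_\phi(t):=0$ otherwise. The kernel of $R_a^*R_a$ is
\[
\int_{\max\{\tau,\tau'\}}^Te^{-a(2t-\tau-\tau')}\,dt=\frac{e^{-a|\tau-\tau'|}-e^{-a(2T-\tau-\tau')}}{2a}.
\]
Therefore
\begin{equation}\label{eq:kernel}
\ell\big(s\mapsto\langle K_sh_\phi,K_sh_\psi\rangle\big)=\int_0^{T_0}\!\!\int_0^{T_0}G(x,x')\phi(x)\psi(x')\,dx\,dx',
\end{equation}
where
\[
G(x,x'):=\kappa(|x-x'|)-\kappa(x+x'),\qquad
\kappa(x):=\sum_jw_j^2\;\ell\Big(s\mapsto\frac{e^{-\lambda_j^sx}}{2\lambda_j^s}\Big).
\]
To justify the termwise differentiation, note that with $a=\lambda_j^s$
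\begin{equation}\label{eq:pik}
\partial_s^k\big(a^{-1}e^{-ax}\big)=(\ln\lambda_j)^k\,a^{-1}\pi_k(ax)\,e^{-ax},
\end{equation}
where $\pi_k$ is a polynomial of degree exactly $k$. In the complex sector $|\operatorname{Im}x|\le\operatorname{Re}x$, this is bounded by $Ce^{-a\operatorname{Re}x/2}$, uniformly in $j$ and locally uniformly in $s$. Since $\sum_jw_j^2<+\infty$, we obtain \eqref{eq:kernel}. We also see that $\kappa$ is continuous on $[0,+\infty)$, real analytic on $(0,+\infty)$, and tends to $0$ at infinity.

\emph{Step 2: $\kappa$ does not vanish identically.} Grouping the terms, we write $\kappa(x)=\sum_ap_a(x)e^{-ax}$ with polynomials $p_a$. Here $a$ runs over the numbers $\lambda_j^{s_i}$, and only finitely many pairs $(i,j)$ give a value in any bounded set.

Among the eigenvalues $\lambda_j\ne1$ with $w_j\ne0$, choose one, $\lambda$, for which $|\ln\lambda|$ is least. Suppose that $w_j\neq0$ and $\lambda_j^{s_i}=\lambda^{s_1}$. Then $\lambda_j\ne1$ and $s_i\ln\lambda_j=s_1\ln\lambda$. Since $s_i\ge s_1$ and $|\ln\lambda_j|\ge|\ln\lambda|$, this forces $i=1$ and $\lambda_j=\lambda$. By \eqref{eq:pik}, the coefficient of $x^{k_1}$ in $p_{\lambda^{s_1}}$ is thus a nonzero multiple of
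\[
\theta_{1k_1}(\ln\lambda)^{k_1}\sum_{\lambda_j=\lambda}w_j^2\neq0 .
\]
Let $a_0$ be the least $a$ with $p_a\not\equiv0$. By Step 1, the terms with $a>4a_0$ sum to $O(e^{-2a_0x})$. Hence $e^{a_0x}\kappa(x)-p_{a_0}(x)\to0$ as $x\to+\infty$. It follows that $\kappa(x_0)\ne0$ for some $x_0>0$.

\emph{Step 3: $G$ has infinite rank.} Consider $\Delta:=\det\big(G(x_\alpha,x_\beta')\big)_{\alpha,\beta=1}^N$ on the convex open cone
\[
0<x_1'<x_1<x_2'<x_2<\dots<x_N'<x_N .
\]
There every argument of $\kappa$ is a positive linear function, so $\Delta$ is real analytic. Take $x_\alpha'=\alpha\rho$ and $x_\alpha=\alpha\rho+x_0$, and let $\rho\to+\infty$. The matrix converges to $\kappa(x_0)\,\mathrm{Id}$, so $\Delta\not\equiv0$. By analyticity, $\Delta\neq0$ at some point of the cone with $x_N<T_0$.

Since $G$ is continuous, testing against approximate Dirac masses at these points shows that the integral operator on $L^2(0,T_0)$ with kernel $G$ has rank at least $N$. This operator is compact and self-adjoint. It therefore has orthonormal eigenfunctions $\phi_1,\dots,\phi_N$ with nonzero eigenvalues. By \eqref{eq:kernel}, the functions $h_\alpha:=h_{\phi_\alpha}/\|v\|$ have the required property.
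\end{proof}

Now fix integers $k_1,\dots,k_n\ge0$. Let $\Sigma$ be a compact set of tuples $\mathbf s=(s_1,\dots,s_n)\in\Sa^n$ such that $s_1<\dots<s_n$, and $s_i\in\So$ whenever $k_i\ge1$. Let $\Pi$ be a linear map from $\R^{\sum_i(k_i+1)}$ onto $\R^\nu$, and set
\[
X_{\mathbf s}:=\Pi\Big(\big(F^{(k)}(s_i)\big)_{1\le i\le n,\ 0\le k\le k_i}\Big).
\]

\begin{proposition}\label{prop:density}
Let $t_0\in[0,T)$. There is a constant $C$ such that, for all $\mathbf s\in\Sigma$ and all $E\in\F_{t_0}$ with $\PP(E)>0$, the law of $X_{\mathbf s}$ under $\PP(\cdot\,|E)$ has a density $p\in C^1(\R^\nu)$ with
\begin{equation}\label{eq:bounded}
p+|\nabla p|\le C .
\end{equation}
If $E=\Omega$ and $\Sigma\subset(\So)^n$, then also, for every $r>0$ and uniformly in $\mathbf s\in\Sigma$,
\begin{equation}\label{eq:decay}
p(x)\le C_r(1+|x|)^{-r}.
\end{equation}
\end{proposition}

\begin{proof}
For a unit vector $\theta\in\R^\nu$ we have $\theta\cdot X_{\mathbf s}=\ell_{\mathbf s,\theta}(F)$. Since $\Pi$ is onto, $\ell_{\mathbf s,\theta}$ is of the form \eqref{eq:ell}. Fix a pair $(\mathbf s_0,\theta_0)$ and apply Lemma \ref{lem:rank} to $\ell_{\mathbf s_0,\theta_0}$ with $N=2\nu+4$. By continuity there is $c>0$ such that, for all $(\mathbf s,\theta)$ near $(\mathbf s_0,\theta_0)$, the eigenvalues of the symmetric matrix $\ell_{\mathbf s,\theta}(A)$ have modulus at least $c$.

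The vector $z:=(\xi(h_1),\dots,\xi(h_N))$ is standard Gaussian. Define
\[
\widetilde W_j(t):=W_j(t)-\sum_\alpha z_\alpha\int_0^t(Q^{1/2}h_\alpha)_j(\tau)\,d\tau .
\]
Then $\widetilde W_j=W_j$ on $[0,t_0]$. The vector $z$ and the increments of the $\widetilde W_j$ after $t_0$ are jointly Gaussian and uncorrelated, and together they are independent of $\F_{t_0}$. Hence $z$ is independent of the $\sigma$-algebra $\mathcal G$ generated by $\F_{t_0}$ and all the $\widetilde W_j$.

Let $\tilde y$ solve \eqref{eq:mode} with $\widetilde W_j$ in place of $W_j$. By linearity and \eqref{eq:res}, $y(s)=\tilde y(s)+\sum_\alpha z_\alpha K_sh_\alpha$ for all $s\in\Sa$. In particular $\tilde y$ is almost surely smooth on $\So$, and
\[
F(s)=z\cdot A(s)z+b(s)\cdot z+\|\tilde y(s)-g\|^2,\qquad b_\alpha(s):=2\langle\tilde y(s)-g,K_sh_\alpha\rangle .
\]
The function $b$ and the last term are $\mathcal G$-measurable.

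For a standard Gaussian variable $Z$ and real $\gamma,\gamma'$, one has $|\E e^{i(\gamma Z^2+\gamma'Z)}|\le(1+4\gamma^2)^{-1/4}$. Diagonalizing $\ell_{\mathbf s,\theta}(A)$, we get for $\rho\geq0$
\[
\big|\E\big[e^{i\rho\,\theta\cdot X_{\mathbf s}}\,\big|\,\mathcal G\big]\big|\le(1+4c^2\rho^2)^{-N/4}.
\]
Since $E\in\mathcal G$, the same bound holds for the expectation under $\PP(\cdot\,|E)$. Finitely many such neighborhoods cover the product of $\Sigma$ and the unit sphere. So the characteristic function of $X_{\mathbf s}$ at $\zeta\in\R^\nu$ is bounded by $C(1+|\zeta|)^{-\nu-2}$, uniformly in $\mathbf s$ and $E$. Fourier inversion gives \eqref{eq:bounded}.

By \eqref{eq:bounded}, $p\ge p(x)/2$ on the ball with center $x$ and radius $p(x)/(2C)\le1/2$. Therefore
\[
p(x)^{\nu+1}\le C'\,\PP\big(|X_{\mathbf s}|\ge|x|-1/2\big),
\]
and \eqref{eq:decay} follows from the moment bounds of Proposition \ref{prop:smooth}.
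\end{proof}

Replacing a derivative of $F$ by the corresponding derivative of $\J$, when it exists, only translates $X_{\mathbf s}$ by a deterministic vector. We use this without further comment.

\subsection{Optimality conditions}

By a critical point we mean a point $s\in\So$ with $\J'(s)=0$.

\begin{theorem}\label{th:opt}
Fix $r\in\Sa$. Almost surely:
\begin{enumerate}
\item[(a)] $\J''(s)\ne0$ at every critical point $s$;
\item[(b)] $\J(s)\ne\J(s')$ for any two distinct critical points $s,s'$;
\item[(c)] $\J(s)\ne\J(r)$ for every critical point $s\ne r$.
\end{enumerate}
Consequently, almost surely, $s\in\So$ is a local minimizer if and only if \eqref{eq:first} and \eqref{eq:second} hold.
\end{theorem}

\begin{proof}
Consider the three random fields
\[
\big(\J'(s),\J''(s)\big),\qquad\big(\J'(s),\J'(s'),\J(s)-\J(s')\big),\qquad\big(\J'(s),\J(s)-\J(r)\big),
\]
defined on $\So$, on $\{s_*<s<s'<L\}$ and on $\So\setminus\{r\}$ respectively. Each has one more component than it has variables. The last component is continuous and the others are $C^1$. By Proposition \ref{prop:density}, their values have densities that are bounded locally uniformly. By Lemma \ref{lem:bul}, almost surely none of them has a zero. This proves (a), (b) and (c).

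At an interior local minimizer we have $\J'=0$ and $\J''\ge0$, hence $\J''>0$ by (a). The converse is Taylor's formula.
\end{proof}

\section{Existence and uniqueness of optimal controls}\label{sec:exist}

\begin{theorem}\label{th:unique}
Almost surely, $\J$ has exactly one minimizer $\bar s$ in $(0,L)$, and $\bar s\in\Sa$. The maps $\bar s$, $\Jb$ and $y(\bar s):\Omega\to\X$ are measurable. For existence, Assumption \ref{ass:N} is not needed.
\end{theorem}

\begin{proof}
As a sum of nonnegative continuous functions, $\J$ is lower semicontinuous on $(0,L)$. It tends to $+\infty$ at both ends, because $\J\ge\Phi$. So it attains its minimum, and by Proposition \ref{prop:finite} every minimizer lies in $\Sa$. A minimizer is therefore either a critical point or the point $s_*$, the latter only if $s_*\in\Sa$. Uniqueness follows from Theorem \ref{th:opt}(b) and, if $s_*\in\Sa$, from Theorem \ref{th:opt}(c) with $r=s_*$.

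Since $\J$ is continuous on $\Sa$, we have $\Jb=\inf\{\J(s):s\in\Sa\cap\mathbb Q\}$. For $r\in\So$ the infimum of $\J$ over $(0,r]$ is also attained. So, up to a null set,
\begin{equation}\label{eq:meas}
\{\bar s\le r\}=\big\{\inf\{\J(s):s\in\Sa\cap\mathbb Q,\ s\le r\}=\Jb\big\}.
\end{equation}
Thus $\Jb$ and $\bar s$ are measurable. Finally, $y(\bar s)$ is the limit of $y(s_n)$, where $s_n\to\bar s$ are random variables with values in $\Sa\cap\mathbb Q$.
\end{proof}

The penalty does not keep $\bar s$ away from a positive $s_*$. The noise may do so.

\begin{theorem}\label{th:interior}
If \eqref{eq:I} holds, then $\bar s\in\So$ almost surely. If \eqref{eq:I} fails, then for all $y_0$, $g$ and $\delta>0$ there is a penalty for which $\PP(\bar s=s_*)>1-\delta$.
\end{theorem}

\begin{proof}
If $\Sa$ is open there is nothing to prove. Suppose then that $s_*\in\Sa$, so that $s_*>0$, and fix a nontrivial interval $I=[s_*,s_1]\subset\Sa$. Write
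\[
F=\sum_jn_j-2\sum_j\gamma_j+\|g\|^2,\qquad n_j(s):=\|y_j(s)\|^2,\quad\gamma_j(s):=\langle y_j(s),g_j\rangle .
\]
We first show that $\sum_j\gamma_j$ is almost surely Lipschitz on $I$. By \eqref{eq:Pk}, with $a=\lambda_j^s$,
\[
\gamma_j^{(k)}(s)=(\ln\lambda_j)^k\langle y_j(s),P_k(aR_a)^*g_j\rangle .
\]
The factors $|\ln\lambda_j|^k\lambda_j^{-s/2}$ are bounded in $j$ and $s\in I$. So \eqref{eq:var3} gives, for $k=1,2$ and $s\in I$,
\[
\E|\gamma_j^{(k)}(s)|\le C\big(|y_{0,j}|+q_j^{1/2}\lambda_j^{-s_*/2}\big)\|g_j\| .
\]
This is summable in $j$ by the Cauchy--Schwarz inequality. As $\max_I|\gamma_j'|\le\int_I(|I|^{-1}|\gamma_j'|+|\gamma_j''|)$, we obtain $\E\sum_j\max_I|\gamma_j'|<+\infty$, which proves the claim.

The finitely many $n_j$ with $\lambda_j<1$ are smooth. For the others, \eqref{eq:mono} and \eqref{eq:dom} give on $I$
\begin{equation}\label{eq:nj}
2\ln\lambda_j\,\|aR_ay_j(s)\|^2\le-n_j'(s)\le2\ln\lambda_j\,n_j(s_*).
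\end{equation}

Assume \eqref{eq:I}. By the first inequality in \eqref{eq:nj} and Fatou's lemma, with $a_j:=\lambda_j^{s_*}$,
\[
\liminf_{s\downarrow s_*}\sum_{\lambda_j\ge1}\frac{n_j(s_*)-n_j(s)}{s-s_*}\ge2\sum_{\lambda_j\ge1}\ln\lambda_j\,\|a_jR_{a_j}y_j(s_*)\|^2 .
\]
The right-hand side is almost surely infinite, by \eqref{eq:var2}, \eqref{eq:I} and Lemma \ref{lem:gauss}. Hence the right derivative of $\J$ at $s_*$ is $-\infty$, and $\bar s\ne s_*$.

Assume that \eqref{eq:I} fails. Then $\sum_j|\ln\lambda_j|\,\E n_j(s_*)<+\infty$ by \eqref{eq:var3}. By \eqref{eq:nj}, $F$ is almost surely Lipschitz on $I$. Since $F\ge0$, there is an almost surely finite random variable $\Lambda$, not depending on $\Phi$, such that
\begin{equation}\label{eq:Lambda}
F(s)\ge F(s_*)-\Lambda(s-s_*)\qquad\text{for all }s\in\Sa .
\end{equation}
Choose $\beta>0$ with $\PP(\Lambda<\beta)>1-\delta$. Choose a penalty with $\Phi'\ge\beta$ on $[s_*,L)$, which is possible because $s_*>0$. Then $\bar s=s_*$ on $\{\Lambda<\beta\}$.
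\end{proof}

\begin{remark}[Comparison with \cite{GV}]\label{rem:compare}
Our formulation differs from that of \cite{GV} in three points.

First, the controls in \cite{GV} are restricted to the interval on which $\sum_j\lambda_j^{-s}$ and $\sum_jq_j\lambda_j^s$ converge. On that interval a minimizer need not exist, since $\Phi$ need not blow up at its ends. For instance, for $\lambda_j=j^2$, $q_j=e^{-j}$, $y_0=0$ and $L=1$ the interval is $(1/2,1)$. As $F$ is smooth on $(0,1)$, the bound \eqref{eq:Lambda} holds with $1/2$ in place of $s_*$, for $s\ge1/2$. If $\Phi'$ is large on $[1/2,1)$, then with positive probability the infimum over $(1/2,1)$ is not attained. This is why we minimize over all of $(0,L)$. On any fixed subinterval of $\Sa$ there is still almost surely at most one minimizer. This follows from Theorem \ref{th:opt} and from the fact that $\J(r)-\J(r')$ has a density for fixed $r\neq r'$.

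Second, the sufficient condition of \cite{GV} has to be read as a condition for a \emph{local} minimum. If $\Phi$ has two deep wells in $\So$, then with positive probability $\J$ has two local minimizers. Both satisfy \eqref{eq:first} and \eqref{eq:second}, and only one can be global.

Third, the factor $2$ in \eqref{eq:first} and \eqref{eq:second}, which is required by the normalization \eqref{eq:cost}, is missing in \cite{GV}.
\end{remark}

\begin{remark}[Dependence on the target]\label{rem:stab}
Fix $\omega$ such that $\bar s$ is unique, $\bar s\in\So$ and $\J''(\bar s)>0$. Replacing $g$ by $\tilde g$ changes $\J^{1/2}$ by at most $\|g-\tilde g\|$, uniformly on $\Sa$. Outside any neighborhood of $\bar s$ the infimum of $\J$ exceeds $\Jb$. So, for $\tilde g$ close to $g$, all minimizers are close to $\bar s$. By the implicit function theorem applied to \eqref{eq:first}, the minimizer is then unique and is a $C^1$ function of $\tilde g\in\X$. Its gradient at $g$ is $2\partial_sy(\bar s)/\J''(\bar s)$.
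\end{remark}

\section{The law of the optimum}\label{sec:law}

\subsection{Densities and anticipation}

We use the following form of Rice's upper bound.

\begin{lemma}\label{lem:rice}
Let $I\subset\So$ be a compact interval, and let $\PP'$ be $\PP$ conditioned on an event of positive probability. Let $Y:I\to\R^n$ be a continuous random function whose first component is $\J''$. Suppose that, under $\PP'$ and for every $s\in I$, the vector $(\J'(s),Y(s))$ has a density $p_s(x_0,x)\le\psi(x)$. Then, for every open set $U\subset I^\circ\times\R^n$,
\[
\PP'\big(\bar s\in I^\circ,\ (\bar s,Y(\bar s))\in U\big)\le\int_U|x_1|\,\psi(x)\,ds\,dx .
\]
\end{lemma}

\begin{proof}
On the event in question, almost surely $\J'(\bar s)=0$ and $\J''(\bar s)>0$. Changing variables near $\bar s$, we get for all small $\delta$
\[
1\le\frac1{2\delta}\int_I\one_{\{|\J'(s)|<\delta\}}\,\one_U(s,Y(s))\,|\J''(s)|\,ds .
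\]
For every $\delta$, the expectation of the right-hand side is at most $\int_U|x_1|\psi$. The claim follows from Fatou's lemma.
\end{proof}

\begin{theorem}\label{th:density}
Let $t_0\in[0,T)$.
\begin{enumerate}
\item[(a)] There is an $\F_{t_0}\otimes\mathcal B(\R^2)$-measurable function $\rho\ge0$ such that, for all Borel sets $B\subset\So\times\R$,
\[
\PP\big((\bar s,\Jb)\in B\,\big|\,\F_{t_0}\big)=\int_B\rho(\omega,s,u)\,ds\,du\qquad\text{almost surely.}
\]
\item[(b)] The restriction to $\So$ of the law of $\bar s$ has a locally bounded density.
\item[(c)] If $0<t\le t_0$ and $\eta$ is any $\F_{t_0}$-measurable real random variable, then
\[
\PP\big(\bar s\in\So,\ y_{j_0}(\bar s,t)=\eta\big)=0 .
\]
\end{enumerate}
In particular, under \eqref{eq:I}, there is no $t\in(0,T)$ for which $y_{j_0}(\bar s,t)$ is $\F_t$-measurable.
\end{theorem}

\begin{proof}
(a) Let $I\subset\So$ be a compact interval, $M>0$, and $E\in\F_{t_0}$ with $\PP(E)>0$. Apply Lemma \ref{lem:rice} with $\PP'=\PP(\cdot\,|E)$ and $Y=(\J'',\J)$. By \eqref{eq:bounded}, $\psi$ can be taken to be a constant not depending on $E$. For open $B\subset I^\circ\times\R$ we obtain
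\[
\PP\big(E\cap\{(\bar s,\Jb)\in B,\ \J''(\bar s)<M\}\big)\le CM^2\,\PP(E)\,|B| .
\]
By outer regularity this extends to Borel sets $B\subset I^\circ\times\R$.

Restrict $\PP$ to $\{\bar s\in I^\circ,\ \J''(\bar s)<M\}$ and take its image on $\F_{t_0}\otimes\mathcal B(\R^2)$ under $\omega\mapsto(\omega,\bar s,\Jb)$. We have shown that this measure is at most $CM^2\,\PP\otimes ds\,du$ on rectangles. By the monotone class theorem, the bound holds on all measurable sets. Now let $M\to+\infty$ and let $I$ exhaust $\So$. The image of the restriction of $\PP$ to $\{\bar s\in\So\}$ is then absolutely continuous with respect to $\PP\otimes ds\,du$. Its Radon--Nikodym derivative is $\rho$.

(b) Apply Lemma \ref{lem:rice} with $\PP'=\PP$, $Y=\J''$ and $\psi(x)=C(1+|x|)^{-3}$, which is allowed by \eqref{eq:decay}. This gives $\PP(\bar s\in B)\le C|B|$ for open $B\subset I^\circ$.

(c) By the formula $u_a=(1-aR_a)w$, the function $s\mapsto y_{j_0}(s,t)$ is real analytic on $(0,+\infty)$. It is almost surely not constant. Indeed, by \eqref{eq:OU}, $y_{j_0}(1,t)-y_{j_0}(2,t)$ is Gaussian with variance
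\[
q_{j_0}\int_0^t\big(e^{-\lambda_{j_0}\tau}-e^{-\lambda_{j_0}^2\tau}\big)^2\,d\tau>0 .
\]
So its level sets are countable. Hence $\{(\omega,s):y_{j_0}(s,t,\omega)=\eta(\omega)\}$ is $\PP\otimes ds$-null. This set belongs to $\F_{t_0}\otimes\mathcal B(\R)$, and the absolute continuity proved in (a) gives the claim.

The last assertion follows from (c) with $t_0=t$ and Theorem \ref{th:interior}.
\end{proof}

Thus the optimal state is measurable and solves \eqref{eq:mode} path by path, but under \eqref{eq:I} it is not an adapted solution. This answers in the negative the question on adaptedness raised in the footnote to the proof of \cite[Theorem 5.2]{GV}.

\subsection{Expectation and variance}

Let $\J_0(s):=\|m(s)-g\|^2+\Phi(s)$ be the cost without noise. By \eqref{eq:var1},
\begin{equation}\label{eq:mean}
\E\J(s)=\J_0(s)+\sum_jq_j\int_0^T(T-t)\,e^{-2\lambda_j^st}\,dt .
\end{equation}

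\begin{theorem}\label{th:moments}
Put $\sigma:=T\|Q\|^{1/2}$. Then $\E\Jb\le\min_s\E\J(s)<+\infty$, and
\begin{equation}\label{eq:conc}
\Var\Jb\le4\sigma^2\,\E\Jb,\qquad
\PP\big(|\Jb^{1/2}-\E\Jb^{1/2}|\ge r\big)\le2e^{-r^2/(2\sigma^2)}\quad\text{for }r>0 .
\end{equation}
Under \eqref{eq:I} we have $\E\Jb<\min_s\E\J(s)$ and $\Var\Jb>0$. If $\Tr Q<+\infty$, then
\begin{equation}\label{eq:trace}
\big|(\E\Jb)^{1/2}-(\min\J_0)^{1/2}\big|\le T\,(\Tr Q/2)^{1/2}.
\end{equation}
\end{theorem}

\begin{proof}
The function \eqref{eq:mean} is lower semicontinuous, finite on $\Sa$ and at least $\Phi$. So it has a minimizer $s_0$, and $\Jb\le\J(s_0)$. Under \eqref{eq:I}, Theorems \ref{th:interior} and \ref{th:density} give $\bar s\neq s_0$ almost surely, hence $\Jb<\J(s_0)$ by uniqueness. They also show that $\Jb$ has a density, so its variance is positive.

Let $(h_\alpha)$ be an orthonormal basis of $\X$ and $z_\alpha:=\xi(h_\alpha)$. For $s\in\Sa$, formulas \eqref{eq:OU} and \eqref{eq:var1} give $y(s)=m(s)+\sum_\alpha z_\alpha K_sh_\alpha$ in $L^2(\Omega;\X)$. For a finite set $S\subset\Sa$ and $N\ge1$, put
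\[
V_{S,N}:=\min_{s\in S}\Big(\Big\|m(s)-g+\sum_{\alpha\le N}z_\alpha K_sh_\alpha\Big\|^2+\Phi(s)\Big)^{1/2}.
\]
Since $\|K_s\|\le\sigma$, this is a $\sigma$-Lipschitz function of $(z_1,\dots,z_N)$. Every $\sigma$-Lipschitz function $V$ of a standard Gaussian vector satisfies
\begin{equation}\label{eq:gaussineq}
\E e^{\beta(V-\E V)}\le e^{\beta^2\sigma^2/2}\quad(\beta\in\R),\qquad\Var(V^2)\le\E|\nabla(V^2)|^2\le4\sigma^2\,\E V^2 .
\end{equation}
These are the Gaussian concentration and Poincar\'e inequalities \cite[Theorems 5.5 and 3.20]{BLM}.

Let $N\to+\infty$, and then let $S$ increase to $\Sa\cap\mathbb Q$. Both limits hold in $L^2(\Omega)$, and the final one is $\Jb^{1/2}$. By Fatou's lemma along almost surely convergent subsequences, $V=\Jb^{1/2}$ satisfies the first inequality in \eqref{eq:gaussineq} and $\Var(V^2)\le4\sigma^2\E V^2$. With Markov's inequality, this gives \eqref{eq:conc}.

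Finally, let $\Tr Q<+\infty$. Lemma \ref{lem:mono} with $w=W_j$ gives $\|y(s)-m(s)\|\le\|W\|$ for all $s$. Hence $|\Jb^{1/2}-(\min\J_0)^{1/2}|\le\|W\|$. Since $\E\|W\|^2=T^2\Tr Q/2$, we obtain \eqref{eq:trace}.
\end{proof}

\subsection{The size of the second derivative}

By Remark \ref{rem:stab}, the sensitivity of $\bar s$ to the target is governed by $1/\J''(\bar s)$. We now estimate the tail of this variable.

\begin{theorem}\label{th:hessian}
Let $I\subset\So$ be a compact interval of positive length, and put
\[
P_\Phi(\varepsilon):=\PP\big(\bar s\in I,\ \J''(\bar s)<\varepsilon\big).
\]
If $\Phi\in C^4(0,L)$, then $P_\Phi(\varepsilon)\le C\varepsilon^{5/2}$ for all $\varepsilon>0$. On the other hand, for all $y_0$ and $g$ there is a smooth penalty with $\limsup_{\varepsilon\downarrow0}\varepsilon^{-5/2}P_\Phi(\varepsilon)>0$.
\end{theorem}

\begin{proof}
\emph{Upper bound.} Let $I'\subset\So$ be a compact interval containing $I$ in its interior. We may suppose that $\sqrt\varepsilon$ is less than the distance from $I$ to the ends of $I'$. By Proposition \ref{prop:smooth}, the bound $\max_{I'}|F^{(5)}|\le\varepsilon^{-1/2}$ fails with probability at most $C\varepsilon^{5/2}$.

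Suppose that this bound holds, that $\bar s\in I$ and that $\J''(\bar s)<\varepsilon$. On $[\bar s-\sqrt\varepsilon,\bar s+\sqrt\varepsilon]$ we then have
\[
|\J^{(4)}|\le H:=|F^{(4)}(\bar s)|+1+\|\Phi\|_{C^4(I')}.
\]
Since $\J(\bar s\pm\sqrt\varepsilon)\ge\J(\bar s)$, Taylor's formula gives
\[
0\le\tfrac12\varepsilon^2-\tfrac16|\J'''(\bar s)|\,\varepsilon^{3/2}+\tfrac1{24}H\varepsilon^2 .
\]
Thus $|\J'''(\bar s)|<C_1(1+|F^{(4)}(\bar s)|)\sqrt\varepsilon$. Apply Lemma \ref{lem:rice} on $I'$ with $Y=(\J'',\J''',F^{(4)})$. By \eqref{eq:decay} we may take $\psi(x)=C(1+|x_3|)^{-3}$. With
\[
U=(I')^\circ\times\big\{|x_1|<\varepsilon,\ |x_2|<C_1(1+|x_3|)\sqrt\varepsilon\big\}
\]
we get $\int_U|x_1|\psi\le C\varepsilon^{5/2}$, as claimed. The constant depends on $\Phi$ only through an upper bound for $\|\Phi\|_{C^4(I')}$.

\emph{Lower bound.} We average over a family of penalties. Write $I=[s_0-r,s_0+r]$ and $x=s-s_0$. Fix a smooth penalty $\Phi_1$, and $M\geq1$ such that the event
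\[
E:=\Big\{\max_{k\le4}\max_I|(F+\Phi_1)^{(k)}|\le M\Big\}
\]
has positive probability. Choose $\Lambda\ge M\max\{1,1/r\}$ so large that $\Lambda x^4-2Mx^2-3M|x|>M$ for $|x|\ge r$. For $\theta\in\Theta:=[-3M,3M]^2$ define
\[
\Phi_\theta:=\Phi_1+\Lambda x^4+\tfrac12\theta_2x^2+\theta_1x+c ,
\]
where the constant $c$ makes all these functions nonnegative. Each $\Phi_\theta$ is a smooth penalty. Let $\J_\theta:=F+\Phi_\theta$. Its smallest minimizer is jointly measurable in $(\theta,\omega)$, as in \eqref{eq:meas}.

Fix $\omega\in E$. By the choice of $\Lambda$, we have $\J_\theta>c+M\ge\J_\theta(s_0)$ outside $I$, so all minimizers lie in $I$. Put $u:=F+\Phi_1+\Lambda x^4$. Then $23\Lambda\le u^{(4)}\le25\Lambda$ on $I$, and $u'''$ vanishes at a point $s_1$ with $|s_1-s_0|\le M/(24\Lambda)$. At this point $u''$ attains its minimum over $I$, and $|u'(s_1)|,|u''(s_1)|\le2M$.

Let $\varepsilon$ be small, depending only on $M,\Lambda,r$. Choose $\theta_2$ with $\varepsilon/4<u''(s_1)+\theta_2<\varepsilon/2$. Such values fill an interval of length $\varepsilon/4$ in $[-3M,3M]$. For them, $\J_\theta''>\varepsilon/4$ on $I$, and $\J_\theta''<\varepsilon$ on
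\[
I_\varepsilon:=\big\{|s-s_1|<\sqrt{\varepsilon/(25\Lambda)}\big\}\subset I .
\]
The values of $\theta_1$ for which $\J_\theta'$ vanishes in $I_\varepsilon$ fill an interval of length at least $\varepsilon|I_\varepsilon|/4$, also contained in $[-3M,3M]$. By strict convexity on $I$, that zero is the global minimizer.

So, for each $\omega\in E$, the event defining $P_{\Phi_\theta}(\varepsilon)$ occurs for a set of $\theta\in\Theta$ of measure at least $c_1\varepsilon^{5/2}$, with $c_1>0$ deterministic. By Fubini's theorem,
\[
\int_\Theta\varepsilon^{-5/2}P_{\Phi_\theta}(\varepsilon)\,d\theta\ge c_1\PP(E)>0 .
\]
By the upper bound, the integrand is bounded uniformly in $\theta$ and $\varepsilon$. The reverse Fatou lemma along $\varepsilon=1/n$ then gives a $\theta$ for which its upper limit is positive.
\end{proof}

\appendix

\section{Two auxiliary results of zero probability type}

Both statements are standard. We prove them in the form used above.

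\begin{lemma}\label{lem:gauss}
Let $Z_1,Z_2,\dots$ be jointly Gaussian random elements of $L^2(0,T)$ such that $\sum_j\E\|Z_j-\E Z_j\|^2=+\infty$. Then $\sum_j\|Z_j\|^2=+\infty$ almost surely.
\end{lemma}

\begin{proof}
A finite-dimensional Gaussian vector $Z$, with any mean and with covariance $\Gamma$, satisfies
\[
\E e^{-|Z|^2}\le\det(1+2\Gamma)^{-1/2}\le(1+2\Tr\Gamma)^{-1/2}.
\]
Let $Z$ consist of finitely many coefficients of finitely many $Z_j$ in an orthonormal basis. By assumption, $\Tr\Gamma$ can be made arbitrarily large. Hence $\E\exp(-\sum_j\|Z_j\|^2)=0$.
\end{proof}

The next result is a version of Bulinskaya's lemma, see \cite{AW}. The last component is only assumed continuous, which is what allows $\Phi\in C^2$.

\begin{lemma}\label{lem:bul}
Let $O\subset\R^n$ be open and let $Z:O\to\R^{n+1}$ be a random field. Suppose that, almost surely, $Z_1,\dots,Z_n$ are $C^1$ and $Z_{n+1}$ is continuous. Suppose also that $Z(x)$ has a density that is bounded locally uniformly in $x$. Then almost surely $Z$ has no zero.
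\end{lemma}

\begin{proof}
It suffices to treat a closed cube in $O$. Divide it into $N^n$ equal cubes. Let $E_M$ be the event that $Z_1,\dots,Z_n$ are $M$-Lipschitz on the cube. Let $E_{N,\eta}$ be the event that $Z_{n+1}$ oscillates by at most $\eta$ on each small cube.

If both events occur and $Z$ has a zero in the cube, then at the center of some small cube we have $|Z_i|\le CM/N$ for $i\le n$ and $|Z_{n+1}|\le\eta$. The probability of a zero is therefore at most
\[
\PP(\Omega\setminus E_M)+\PP(\Omega\setminus E_{N,\eta})+CN^n(M/N)^n\eta .
\]
Let $N\to+\infty$, then $\eta\to0$, and then $M\to+\infty$.
\end{proof}

\end{document}
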